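# An excluded-minor theorem for the hereditary max-flow min-multicut ratio of undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider undirected multicommodity flow networks, each given by a supply graph and a demand graph. The hereditary ratio of a network is the worst ratio of minimum multicut to maximum fractional flow, over all edge capacities and all subsets of its terminals. Tardos and Vazirani proved that it is bounded when the supply graph excludes a fixed minor. We give a necessary and sufficient condition. The hereditary ratio is bounded on a class of networks if and only if the class excludes, as a minor of the two graphs together, one of an explicit sequence of networks built from binary trees. For every network the hereditary ratio lies between $\Omega(2^{\log^* q})$ and $O(q^6)$, where $q$ measures the largest binary tree of commodities whose terminals root a complete minor. The upper bound is achieved by a polynomial-time algorithm.

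*Keywords:* Multicommodity flow; multicut; graph minors; approximation algorithms

## 1. Introduction

In the maximum multicommodity flow problem, several pairs of terminals share the capacities of one undirected *supply graph*, and the goal is to route as much flow as possible in total. The pairs, called commodities, form the *demand graph*. A *multicut* is a set of supply edges that meets every path joining the ends of a commodity. Its capacity bounds the flow from above. The best such bound is exact for two commodities [9], but in general it can be far from the truth. We ask for which networks it is correct up to a constant factor.

Garg, Vazirani and Yannakakis [8], building on Leighton and Rao [13], showed that the worst ratio of minimum multicut to maximum flow is logarithmic in the number of commodities. Tardos and Vazirani [16] used the decomposition of Klein, Plotkin and Rao [11] to bound it by $O(r^3)$ for supply graphs with no $K_{r,r}$ minor. The dependence on $r$ was improved in [7] and [1], and brought to the optimal $O(\log r)$ by Conroy and Filtser [5].

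A second line of work restricts the demand graph. The ratio is at most 2 when this graph is complete, and Steurer and Vishnoi [15] bounded it in terms of the independent sets of the demand graph. Chekuri and Madan [4] asked which features of the demand graph allow better bounds. They gave a 2-approximation for multicut when induced matchings have bounded size, but it does not compare the multicut with the flow. Minors of the two graphs together have been used for exact theorems, such as the characterization by Chakrabarti, Fleischer and Weibel [3] of the series-parallel networks for which the cut condition suffices.

In this paper we prove an excluded-minor theorem for the approximate question. We study the *hereditary ratio*, the worst ratio over all capacities and all subsets of the terminals. Let $B_h$ be the network on the non-root nodes of the complete binary tree of depth $h$, with a complete supply graph, in which two nodes form a commodity when neither is an ancestor of the other. We show that the hereditary ratio is bounded on a class of networks exactly when some $B_h$ is a minor of none of them. Subsets of the terminals must be allowed: without them the statement is false.

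The result follows from bounds of $\Omega(2^{\log^* q})$ and $O(q^6)$ on the hereditary ratio of each individual network. The parameter $q$ is small whenever the complete minors of the supply graph can be rooted only at terminals with a simple pattern of demands, however complicated each graph is by itself. The lower bound is best possible, and the upper bound cannot be made $o(q)$. For $K_r$-minor-free supply graphs we have $q\le r$, which recovers the theorem of [16] with a larger exponent.

Two consequences do not mention minors. First, on any class of networks the hereditary ratio either is bounded or grows at least like $2^{\log^* k}$ with the number $k$ of terminals kept, and this rate occurs. Second, a bounded hereditary ratio for edge capacities implies a bounded ratio for node capacities.

We use three earlier ideas. Lemma 4.1 is the argument of [11], with the roots of the minor kept track of. Our trees of commodities are modelled on Littlestone's mistake trees [14]. The recursions in Lemma 5.2 and Proposition 6.1 adapt those for private and replicable interior points in [2] and [10].

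## 2. Preliminaries

A *network* $(G,H)$ consists of an undirected graph $G=(V,E)$ with $n$ nodes, and a simple graph $H$ on a set $T\subseteq V$ of terminals. The edges of $H$ are the commodities. Given capacities $u\ge0$ on $E$, a flow assigns nonnegative values to paths joining the ends of commodities, with total at most $u(e)$ through each edge $e$.

The *hereditary ratio* $\gamma(G,H)$ is the supremum, over all $u$ and all $T'\subseteq T$, of the minimum multicut capacity divided by the maximum flow value in $(G,H[T'])$. We read $0/0$ as 1.

The *volume* of a length function $l\ge 0$ is $\sum_e l(e)u(e)$. By linear programming duality, the maximum flow value is the least volume of a length function under which the ends of every commodity are at distance at least 1.

A network $(G',H')$ is a *minor* of $(G,H)$ if there are a set $T'\subseteq T$ and disjoint connected sets $X_v\subseteq V$, for $v\in V(G')$, that cover $T'$ and have the following properties.

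* If $vw\in E(G')$, then an edge of $G$ joins $X_v$ and $X_w$.
* No commodity of $H[T']$ has both ends in the same $X_v$.
* We have $vw\in E(H')$ if and only if a commodity of $H[T']$ joins $X_v$ and $X_w$.

In this case $\gamma(G',H')\le\gamma(G,H)$. Indeed, given capacities and a terminal subset in the minor, keep the corresponding terminals of $T'$. Copy each capacity to one corresponding edge of $G$, give a spanning tree of each $X_v$ a very large capacity, and give all other edges capacity zero. The minimum multicut does not decrease, and the maximum flow does not increase.

All words below are binary. Two words are *comparable* if one is a prefix of the other. Thus $B_h$ has a complete supply graph on the nonempty words of length at most $h$, and its commodities are the incomparable pairs.

A *demand tree of depth $p$* assigns distinct terminals $\tau(w)$ to the $2^{p+1}-2$ nonempty words of length at most $p$, so that

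* $\tau(w0)\tau(w1)$ is a commodity for every word $w$ with $0\le |w|<p$;
* $\tau(v)\tau(w)$ is not a commodity if $v$ and $w$ are comparable.

Nothing is required of the other pairs. The tree is *anchored* if $G$ has disjoint, connected, pairwise adjacent node sets, one containing each terminal of the tree. We put $q(G,H)=2^p$, where $p\ge0$ is the largest depth of an anchored demand tree. For example, $q\le 2$ if $H$ is complete, and $2q-2<r$ if $G$ has no $K_r$ minor.

Let $\varphi$ be a function on the nodes of a subgraph, with $|\varphi(v)-\varphi(w)|\le l(vw)$ on its edges. To *chop by $\varphi$ at width $\delta$* is to pick a shift $\theta$ and remove the edges whose ends are mapped to different intervals $[\theta+i\delta,\theta+(i+1)\delta)$, $i\in\mathbb Z$. Afterwards $\varphi$ varies by less than $\delta$ on each component. A uniformly random shift removes $e$ with probability at most $l(e)/\delta$, and the best shift can be found in polynomial time. Hence, if the volume is $\alpha$, any family of disjoint subgraphs can be chopped once each at total cost at most $\alpha/\delta$.

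## 3. The main theorem

The upper bound rests on the following decomposition theorem, proved in Section 4. It makes no attempt to produce components of small diameter, which may be impossible at low cost. It only moves the ends of each commodity slightly further apart.

**Theorem 3.1.** *Let a network have capacities, and lengths of volume $\alpha$ under which the ends of every commodity are at distance at least 1. Let $Q=2^p$ with $p\ge1$. In time polynomial in $Q$ and the input size, one can find either an anchored demand tree of depth $p$, or a set of edges of capacity $O(Q^4\alpha)$ whose removal leaves the ends of every commodity at distance at least $1+1/(32Q^2)$.*

The lower bound rests on two facts proved in Section 5. An anchored demand tree of depth $2^{7h+4}$ forces a $B_h$ minor (Lemma 5.1), and $\gamma(B_h)=\Omega(2^{\log^*h})$ (Lemma 5.2).

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that every network satisfies*
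$$c\,2^{\log^* q}\le\gamma(G,H)\le C q^6,\qquad\text{where } q=q(G,H).$$
*For given rational capacities, a multicut of capacity at most $Cq^6$ times the maximum flow can be found in polynomial time. The hereditary ratio is bounded on a class of networks if and only if, for some $h$, no network of the class has a $B_h$ minor.*

**Proof.** The idea is to apply Theorem 3.1 repeatedly. As the distances grow, the applications become geometrically cheaper.

Dropping terminals or edges does not increase $q$, so it suffices to treat the full set of terminals. Let $l\le1$ be an optimal dual solution, with volume $\alpha$ equal to the maximum flow value. Put $Q=2q$ and $D_i=(1+1/(32Q^2))^i$.

Suppose that the ends of every commodity are at distance at least $D_i$ in the current graph. Apply Theorem 3.1 to the lengths $l/D_i$. It cannot return a tree, so it raises these distances to $D_{i+1}$ at cost $O(Q^4\alpha/D_i)$. Once $D_i>n$, the removed edges form a multicut. Its capacity is
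$$O(Q^4\alpha)\sum_{i\ge0}D_i^{-1}=O(Q^6\alpha).$$

For the lower bound let $q=2^p$, and take the largest $h$ with $2^{7h+4}\le p$. If there is no such $h\ge1$, then $q$ is bounded and $\gamma\ge1$ suffices. Otherwise Lemmas 5.1 and 5.2 give $\gamma(G,H)=\Omega(2^{\log^*h})$, and $\log^*h\ge\log^*q-O(1)$.

If every $B_h$ is a minor of some network in a class, the hereditary ratio is unbounded by Lemma 5.2. If some $B_h$ is excluded, then $q$ is bounded by Lemma 5.1, and hence so is the hereditary ratio.

It remains to consider the running time. The algorithm need not know $q$. It tries $Q=2,4,8,\dots$ until no tree is returned, which happens at some $Q\le2q\le n+2$. Each trial makes $O(Q^2\log n)$ calls to Theorem 3.1. The time is therefore bounded by a polynomial that does not depend on $q$. $\square$

**Corollary 3.3.** *For every network and every $k\ge2$, either the hereditary ratio is $O(k^6)$, or some set of at most $k$ terminals already has ratio $\Omega(2^{\log^*k})$ under suitable capacities. In particular, a class with unbounded hereditary ratio contains such a set for every $k$.*

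**Proof.** Take the largest $p$ with $2^{p+1}-2\le k$. If $q<2^p$, use the upper bound. Otherwise keep only the terminals of an anchored demand tree of depth $p$, and use the lower bound. $\square$

In the node-capacitated problem, a path uses capacity at all its nodes, including its ends, and a multicut is a set of nodes.

**Corollary 3.4.** *With node capacities, the ratio of minimum multicut to maximum flow is also $O(q^6)$. Hence it is bounded on every class whose hereditary ratio for edge capacities is bounded.*

**Proof.** The dual solution now consists of node lengths $y$, of volume $\alpha$. Delete the nodes with $y\ge1/2$, at cost at most $2\alpha$, and put $l(vw)=y(v)+y(w)$. Every remaining commodity path has $l$-length at least 1. Run the algorithm above with random shifts, scaling $y$ along with $l$.

As Section 4 shows, the algorithm removes edges in only two ways. An edge removed for being longer than $\delta$ has an end $v$ with $y(v)>\delta/2$. An edge removed in a chop by $\varphi$ has an end $v$ for which $\varphi(v)$ is within $y(v)$ of an interval boundary. Delete these nodes in place of the edges. The expected cost of each step is at most twice the bound used for edges. $\square$

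## 4. The decomposition theorem

We prove Theorem 3.1 in two parts. After a first series of chops, any well-separated nodes of a component root a complete minor. Then either a second series of chops destroys all short commodity paths, or some component contains a well-separated demand tree. Put
$$r=2Q-2,\qquad \eta=\frac1{16Q^2},\qquad \delta=\frac{\eta}{8r}.$$

Remove all edges longer than $\delta$, and let $d$ denote distance in the resulting graph. The ends of every commodity still have $d\ge1$. Next perform $r$ rounds. In each round, pick a node in every current component, and chop the component at width $\delta$ by the distance, within the component, from that node. The cost so far is at most $(r+1)\alpha/\delta=O(Q^4\alpha)$. Let $W$ be one of the final components.

**Lemma 4.1.** *If $v_1,\dots,v_r\in W$ have pairwise $d$-distance at least $\eta$, then $G$ has disjoint, connected, pairwise adjacent sets, one containing each $v_j$.*

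**Proof.** Let $G_0\supseteq\dots\supseteq G_r=W$ be the components containing $W$ after $0,\dots,r$ rounds. Thus $G_i$ is a component of the subgraph of $G_{i-1}$ induced by $\{a_i\le\varphi_i<a_i+\delta\}$, where $\varphi_i$ is the distance in $G_{i-1}$ from a node $c_i$.

For $i=r,\dots,0$ we construct disjoint connected sets $R_1,\dots,R_r,Y_{i+1},\dots,Y_r$ in $G_i$, and nodes $w_j\in R_j$, such that:

1. every $R$-set is adjacent to every $Y$-set;
2. $R_j$ contains $v_j$ and lies within $d$-distance $4(r-i)\delta$ of it;
3. the distance in $G_i$ from $w_j$ to every $Y$-set exceeds $\delta$.

For $i=r$ take $R_j=\{v_j\}$ and $w_j=v_j$.

To pass from $i\ge1$ to $i-1$, write $a=a_i$ and $\varphi=\varphi_i$. We have $a>3\delta$. Otherwise $d(w_1,w_2)<8\delta$, and property 2 would give $d(v_1,v_2)<8r\delta=\eta$.

Let $P_j$ be a shortest path in $G_{i-1}$ from $w_j$ to $c_i$. Add to $R_j$ the initial segment of $P_j$ on which $\varphi\ge a-3\delta$. Let $Y_i$ be the union of the remaining segments. They all contain $c_i$, so $Y_i$ is connected, and it is adjacent to every $R_j$. Since $\varphi<a-3\delta$ on $Y_i$, it is disjoint from all the other sets.

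Each added segment has length less than $4\delta$. This gives property 2, and places $R_j$ at distance less than $4r\delta$ from $v_j$, so the $R$-sets remain disjoint. The nodes of $P_j$ in $G_i$ form an initial segment of length less than $\delta$. By property 3, $P_j$ therefore misses the older $Y$-sets.

Finally, let the new $w_j$ be the first node of $P_j$ with $\varphi<a-\delta$. No edge is longer than $\delta$, so $\varphi(w_j)\ge a-2\delta$. On the $Y$-sets we have $\varphi\ge a$ or $\varphi<a-3\delta$, so property 3 holds.

At $i=0$, the sets $R_j\cup Y_j$ are as required. $\square$

We now look for nodes that are close to short commodity paths at many different positions along those paths. Let
$$A=\{\tfrac12+6\eta i: i=1,\dots,2Q\},\qquad \beta=12\eta Q\le\tfrac38 ,$$
so that $A\subseteq(\frac12,\frac12+\beta]$.

Put $V_0=V(W)$. For $0\le j<p$ and $a\in A$, let $X_j(a)$ consist of the nodes $y\in V_j$ with the following property. For some commodity, with ends $s,t$ in either order, $W[V_j]$ contains a $y$–$s$ path of length at most $a+\eta$ and a $y$–$t$ path of length at most $1-a+\eta$. Define
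$$V_{j+1}=\{x\in V_j: d(x,X_j(a))\le\eta\text{ for all }a\in A\}.$$

Put $\sigma_j=(2^j-1)(\beta+3\eta)$. For $j<p$ we have $\sigma_j<\frac Q2(12Q+3)\eta<\frac12$.

**Lemma 4.2.** *Let $0\le j\le p$, let $x\in V_j$, and let $Z$ be a set of at most $2Q-2^{j+1}$ nodes. There is a demand tree of depth $j$ whose terminals lie in $W$, within $d$-distance $\frac12+\sigma_j$ of $x$, and at $d$-distance at least $\eta$ from each other and from $Z$.*

**Proof.** For $j=0$ the tree is empty. Assume the statement for some $j<p$, and let $x\in V_{j+1}$ and $|Z|\le2Q-2^{j+2}$.

For each $a\in A$ choose $y_a\in X_j(a)$ with $d(x,y_a)\le\eta$, and a commodity $s_at_a$ witnessing that $y_a\in X_j(a)$. Then $d(x,s_a)\le a+2\eta$ and $d(x,t_a)\le1-a+2\eta$. As $d(s_a,t_a)\ge1$, it follows that
$$|d(x,s_a)-a|\le2\eta,\qquad |d(x,t_a)-(1-a)|\le2\eta .$$

If $z\in Z$ is at distance less than $\eta$ from $s_a$ or $t_a$, then $d(x,z)$ differs from $a$ or from $1-a$ by less than $3\eta$. The $4Q$ numbers $a$ and $1-a$, for $a\in A$, are at least $6\eta$ apart. So each $z$ rules out at most one $a$. Since $|Z|<|A|$, we can fix $a$ such that $s=s_a$ and $t=t_a$ are at distance at least $\eta$ from $Z$.

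The path from $y_a$ to $s$ lies in $V_j$ and has length at most $\frac12+\beta+\eta$. Let $x_s$ be its first node from which the rest of the path is shorter than $\frac12-\sigma_j$. Then $x_s\in V_j$ and
$$d(x_s,s)<\tfrac12-\sigma_j,\qquad d(x,x_s)\le\eta+(\sigma_j+\beta+\eta+\delta)\le\sigma_j+\beta+3\eta .$$
Define $x_t$ in the same way.

Apply the induction hypothesis at $x_s$, avoiding $Z\cup\{s,t\}$. Then apply it at $x_t$, avoiding also the $2^{j+1}-2$ terminals just found. The set to be avoided has at most $2Q-2^{j+1}$ nodes in both cases.

Every terminal of the first tree is at distance less than 1 from $s$, so it does not form a commodity with $s$. The same holds for the second tree and $t$. Placing the two trees below $s$ and $t$ gives a demand tree of depth $j+1$. Its terminals are within $\frac12+2\sigma_j+\beta+3\eta=\frac12+\sigma_{j+1}$ of $x$. $\square$

**Proof of Theorem 3.1.** Suppose that $V_p\ne\emptyset$ for some component $W$. Lemma 4.2 with $Z=\emptyset$ gives a demand tree of depth $p$ whose $r$ terminals are pairwise at distance at least $\eta$. By Lemma 4.1 it is anchored.

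Otherwise, chop each $W$ at width $\eta$ by each function $d(\cdot,X_j(a))$ for which $X_j(a)\ne\emptyset$. This costs at most $2Qp\alpha/\eta=O(Q^4\alpha)$.

Suppose that a path $P$ of length less than $1+\eta/2=1+1/(32Q^2)$ survives between the ends $s,t$ of a commodity. It lies in some $W$, so $P\subseteq V_0$. Assume that $P\subseteq V_j$ with $j<p$. For each $a\in A$, the first node of $P$ at distance at least $a$ from $s$ along $P$ belongs to $X_j(a)$. Since $P$ survived the chop by $d(\cdot,X_j(a))$, this function is less than $\eta$ on all of $P$. Hence $P\subseteq V_{j+1}$. By induction $P\subseteq V_p$, a contradiction.

The sets $X_j(a)$ and $V_j$ are found by shortest-path computations. The constructions in both lemmas also take time polynomial in $Q$ and the input size. $\square$

## 5. The excluded minors

A demand tree leaves most pairs of its terminals unspecified. The first lemma shows that, whatever those pairs are, suitable terminals can be merged to give $B_h$.

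**Lemma 5.1.** *A network with an anchored demand tree of depth at least $2^{7h+4}$ has a $B_h$ minor.*

**Proof.** Let $\tau$ be the tree. It suffices to find disjoint sets $A_x$ of its terminals, indexed by the nodes of $B_h$, with two properties:

* a commodity joins $A_x$ and $A_y$ if $x$ and $y$ are incomparable;
* $A_x\cup A_y$ is independent in $H$ if $x$ and $y$ are comparable or equal.

We then keep only these terminals, and merge the anchoring sets of the terminals in each $A_x$.

Let $M=2^{2h+1}$, which exceeds the number of commodities of $B_h$, and let $L=2M^3$. The depth of $\tau$ is at least $hL$. For words $v,z$ with $|v|\le(h-1)L$ and $|z|=L$, let $I_v(z)$ be the set of terminals $\tau(vw)$, where $w$ is a nonempty prefix of $z$. This is an independent set of size $L$. Call $v$ *rich* if, for some $z$ and $z'$, there are $M$ disjoint commodities between $I_v(z)$ and $I_v(z')$.

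*Case 1: some $v$ is not rich.* For any $z,z'$, the commodities between $I_v(z)$ and $I_v(z')$ form a bipartite graph, since both sets are independent. By König's theorem it has at most $(M-1)L$ edges. So independent uniform elements of the two sets are equal or form a commodity with probability at most $M/L$.

Choose $M$ commodities $\tau(vw0)\tau(vw1)$ independently. For each, pick the length of $w$ uniformly from $\{0,\dots,L-1\}$, pick $w$ uniformly of that length, and order the two ends at random. Each end is then distributed as a uniform element of $I_v(z)$ for a uniform $z$.

There are fewer than $2M^2=L/M$ pairs of ends from different choices. Hence, with positive probability, the chosen commodities form an induced matching of size $M$. Give each incomparable pair $x,y$ its own commodity of this matching, and put one end in $A_x$ and the other in $A_y$.

*Case 2: every $v$ is rich.* We define words $v(w)$ of length $|w|L$, starting with the empty word. If $|w|<h$ and $z,z'$ witness that $v(w)$ is rich, put $v(w0)=v(w)z$ and $v(w1)=v(w)z'$. Here $z\neq z'$, so the matchings found for different $w$ use disjoint sets of terminals.

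Let $x,y$ be incomparable, where $x$ extends $w0$ and $y$ extends $w1$. Give this pair its own commodity from the matching found for $w$. Put the end on the side of $z$ in $A_x$, and the other end in $A_y$. Every terminal in $A_x$ is then the image under $\tau$ of a prefix of $v(x)$. So $A_x\cup A_y$ is independent whenever $x$ is a prefix of $y$. $\square$

**Lemma 5.2.** $\gamma(B_h)=\Omega(2^{\log^*h})$.

**Proof.** A *list* is a multiset of integers. A *selector* assigns to each list $x$ an integer between $\min x$ and $\max x$. Two lists of the same size are *interlaced* if, for every $\theta$, their numbers of entries that are at least $\theta$ differ by at most one. A *chain* is a multiset of pairwise comparable words, and its *top* is its shortest member.

Put $g_k=k+4$, $n_0=2$, $n_{k+1}=2^{g_kn_k}$ and $\varepsilon_k=\sum_{i<k}2^{1-g_i}<\frac14$. We construct a random pair $(x,y)$ of interlaced lists of size $2^k$, with entries in $\{1,\dots,n_k\}$, such that
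$$\Pr[f(x)=f(y)]\le\varepsilon_k\quad\text{for every selector }f. \tag{1}$$
For $k=0$ take $x=\{1\}$ and $y=\{2\}$.

Given the pair for $k$, let $\omega$ be an independent uniform word made of $n_k$ blocks of $g_k$ bits. Let $x^\omega$ be the chain that contains, for each entry $i$ of $x$, the first $i$ blocks of $\omega$. Let $F$ be any function that assigns to each such chain a word of length $|\omega|$ extending its top. We claim that
$$\Pr[F(x^\omega)=F(y^\omega)]\le\varepsilon_{k+1}. \tag{2}$$

Let $b_\omega(x)\ge\min x$ be the number of initial blocks on which $F(x^\omega)$ agrees with $\omega$. The chain $x^\omega$ depends only on the first $\max x$ blocks, so $b_\omega(x)>\max x$ has probability at most $2^{-g_k}$. For fixed $\omega$, the function $f_\omega(x)=\min\{b_\omega(x),\max x\}$ is a selector. If $F(x^\omega)=F(y^\omega)$, then $f_\omega(x)=f_\omega(y)$, or $b_\omega(x)>\max x$, or $b_\omega(y)>\max y$. Thus (1) implies (2).

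To obtain the pair for $k+1$, number the words of length $|\omega|$ lexicographically by $1,\dots,n_{k+1}$. The extensions of any prefix form an interval. Replace each member of $x^\omega$ and $y^\omega$ by the two ends of its interval. This gives two lists of size $2^{k+1}$.

The new lists are interlaced. If $\theta$ is at most the number of $\omega$, then all right ends are counted, and a left end is counted exactly when its prefix is long enough. For larger $\theta$, no left end is counted, and a right end is counted exactly when its prefix is short enough. In both cases the counts differ by at most one, because $x$ and $y$ are interlaced. A selector applied to a new list picks an extension of the top of the chain, so (2) gives (1) for $k+1$.

Now fix $k$ and form a network whose nodes are the chains that can occur in (2). The capacity between two chains is the probability that they form the pair $\{x^\omega,y^\omega\}$. Two chains form a commodity if their tops are incomparable.

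For any word $w$, the number of members extending $w$ changes by at most one along an edge of positive capacity. If $w$ is the top of one end of a commodity, this number is $2^k$ at that end and 0 at the other. So every flow path has at least $2^k$ edges. The total capacity is at most 1, and therefore the flow is at most $2^{-k}$.

After a multicut is removed, the tops in each component are pairwise comparable, so they have a common extension. This defines a function $F$ that is constant on components. By (2) the multicut has capacity at least $\frac34$. The ratio is thus at least $\frac34 2^k$.

Finally, number the chains $1,\dots,N$. If chain $i$ has top $w_1\cdots w_m$, map it to the word $w_10^Nw_20^N\cdots w_m0^i$. The images are distinct, and two images are comparable exactly when the tops are. So the network is a minor of $B_h$ for every $h\ge h_k=(N+1)g_kn_k$.

The numbers $t_k=2g_kn_k$ satisfy $t_{k+1}\le2^{t_k}$, and $N\le 2^{t_k2^k}$. Hence $\log^*h_k\le k+O(1)$, and the lemma follows. $\square$

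## 6. Tightness of the bounds

The nodes of $B_h$ correspond to intervals of leaves, and its commodities are the disjoint pairs of intervals. Since $q(B_h)=2^h$, the next proposition shows that the rates $2^{\log^*q}$ in Theorem 3.2 and $2^{\log^*k}$ in Corollary 3.3 are best possible.

**Proposition 6.1.** *If the terminals of a network correspond to $k$ intervals, and the commodities are the disjoint pairs, then its hereditary ratio is $O(2^{\log^*k})$.*

**Proof.** For probability distributions $\mu,\mu'$ on $\{1,\dots,N\}$, let $\|\mu-\mu'\|$ be the largest difference between their distribution functions. Let $K(N)$ be the infimum of the $K$ for which there is a random function $f$ such that $f(\mu)$ always lies between the extremes of the support of $\mu$, and
$$\Pr[f(\mu)\ne f(\mu')]\le K\|\mu-\mu'\|\quad\text{for all }\mu,\mu'.$$

We first show that the ratio is at most $K(2k)$. We may assume that the intervals have their ends in $\{1,\dots,2k\}$. Take optimal dual lengths. For a node $v$, let the distribution function of $\mu_v$ at $\theta$ be the distance, truncated at 1, from $v$ to the terminals lying entirely to the right of $\theta$. Then $\|\mu_v-\mu_w\|\le l(vw)$ on edges. For a terminal $v$, the support of $\mu_v$ lies in the interval of $v$. So the edges with $f(\mu_v)\ne f(\mu_w)$ form a multicut, and the claim follows.

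To bound $K(N)$ we use correlated sampling [12]. One can sample from all distributions on a finite set at once, so that any two samples differ with probability at most the $\ell_1$ distance of their distributions. In particular $K(3)=O(1)$. We show that, for $0<\kappa\le\frac14$,
$$K(2^L)\le\frac{2K(L+1)}{1-2\kappa}+O(\kappa^{-2}). \tag{3}$$

Let $m(i)$ be the largest mass of a dyadic interval of length $2^i$. The function $(m(i)-\kappa)/(1-2\kappa)$, truncated to $[0,1]$, is a distribution function on $\{0,\dots,L\}$. Replacing $\mu$ by $\mu'$ changes it by at most $2\|\mu-\mu'\|/(1-2\kappa)$. Select $i$ from it recursively. Then $m(i)>\kappa$, and either $i=0$ or $m(i-1)<1-\kappa$.

If $i=0$, give each point $j$ the weight $(\mu(j)-\kappa/4)_+$. Otherwise, for every dyadic interval $J$ of length $2^{i-1}$, give its left end the weight
$$\big(\min\{\mu(J),\ \mu(\text{points left of }J)\}-\kappa/4\big)_+,$$
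and give its right end the symmetric weight. Points of positive weight lie between the extremes of the support.

The total weight is at least $\kappa/4$. For $i\ge1$ this holds because the heaviest $J$ has mass between $\kappa/2$ and $1-\kappa$. At most $8/\kappa$ of the weights are positive, and for fixed $i$ each changes by at most $2\|\mu-\mu'\|$. Correlated sampling from the normalized weights now gives (3).

Put $N_0=3$ and $N_{j+1}=2^{N_j-1}$, and apply (3) with $\kappa=1/(4(j+1)^2)$. The product of the factors $1/(1-2\kappa)$ converges, and so does $\sum_j(j+1)^42^{-j}$. Hence $K(N_j)=O(2^j)$. Since $N_{j+1}-2\ge2^{N_j-2}$, we obtain $K(N)=O(2^{\log^*N})$. $\square$

In contrast to the case of an excluded supply minor, the upper bound cannot be made logarithmic.

**Proposition 6.2.** *Let $R\ge2$ be an integer, and let $G$ be a cubic graph of girth more than $8R$; such graphs exist [6]. Let every node be a terminal, and let the commodities be the pairs more than $2R$ edges apart. Then $q\le4R+2$, and with unit capacities the ratio is at least $(2R+1)/3\ge q/6$.*

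**Proof.** Every ball of radius $2R$ induces a tree whose distances agree with those of $G$. Each component left by a multicut lies in such a ball. So a multicut leaves a forest, and has at least $|E|/3$ edges. The flow is at most $|E|/(2R+1)$, which gives the bound on the ratio.

To bound $q$, regard tree edges as unit segments. A finite set $S$ in a tree has a centre $c$ and a radius $\rho$, equal to half its diameter, and $\max_{z\in S}d(y,z)=d(y,c)+\rho$ for every point $y$. We claim that the terminals of a demand tree of depth $j\ge1$ inside such a ball have radius at least $R+(2^j-1)/2$. This is clear for $j=1$.

Let $s,t$ be the top terminals of a deeper tree, and let its two subtrees have centres $c,c'$ and radii $\rho,\rho'$. Then $d(s,c)\le2R-\rho$ and $d(t,c')\le2R-\rho'$, while $d(s,t)\ge2R+1$. So the radius of the whole tree is at least
$$\tfrac12\big(d(c,c')+\rho+\rho'\big)\ge\rho+\rho'-R+\tfrac12 ,$$
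and the claim follows by induction.

In a demand tree of depth $p\ge2$, the subtree below $\tau(0)$ lies within distance $2R$ of $\tau(0)$. Hence $(2^{p-1}-1)/2\le R$, that is, $2^p\le4R+2$. $\square$

These networks also show why minors must be allowed to drop terminals. If every node of every set $X_v$ had to remain a terminal, then each $X_v$ would induce a tree of diameter at most $2R$. A supply triangle in a minor would give a cycle of length at most $3(2R+1)\le8R$ in $G$, which is impossible. The networks would then all exclude $B_2$, although their ratios are unbounded.
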